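# Learning Sparse Perceptrons under Unknown Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any concept class learnable in polynomial time with membership queries under product distributions is also learnable under an unknown mixture of $w$ product distributions, in time polynomial in $w$. No separation between the components is assumed. Earlier general methods first estimate the mixture, which places $w$ in the exponent. Our algorithm never estimates it, and instead uses its own errors to decide which product distributions to train on. As a consequence, sparse perceptrons over conjunctions of unlimited order, on Boolean or real-valued inputs, are learnable with queries in polynomial time under every mixture of polynomially many product distributions. This class includes DNF formulas.

## 1 Introduction

Jackson and Craven (1996) used boosting to learn *sparse perceptrons*, which are majority votes over a few conjunctions. Their weak learner tries all conjunctions of up to $k$ of the $n$ inputs, at a cost of about $n^k$. They closed by asking for a way to propose high-order features automatically, and for an extension to real-valued inputs.

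Membership queries remove the exhaustive search when the inputs are independent bits of bounded bias (Jackson, 1997; Feldman, 2012). But data such as voting records are far from independent. A standard model for them is a *mixture*: the population consists of $w$ hidden groups, and the inputs are independent only within a group.

The known general approach to mixtures is to estimate the distribution first (Blais et al., 2010). This takes time $(n/\epsilon)^{\mathrm{poly}(w)}$ (Feldman et al., 2008). For statistical-query algorithms, a cost of $n^{\Omega(\sqrt w)}$ is unavoidable when $w$ is small compared with $n$ (Chen & Moitra, 2019). Blanc et al. (2025), extending Blanc et al. (2023), avoid estimation when the groups are the leaves of a decision tree of depth $d$. Their running time is $n^{O(d)}$.

We prove that, with membership queries, an arbitrary mixture costs only a polynomial overhead. The reduction uses nothing about the concept class. It keeps a list of product distributions and learns the target very accurately under each. If the result still errs on a hidden group, then one more unlabeled example has a fair chance of yielding a product distribution that fits part of the data twice as well as anything on the list. This chance does not shrink as the list grows, so polynomially many stages suffice.

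## 2 Sparse Perceptrons and Mixtures

Inputs come from $\mathbb R^n$, or from $\Sigma^n$ for an alphabet $\Sigma$ of size $q$. We assume $n,q\ge2$. A *box* is a conjunction of any number of tests $x_i\in I_i$, where each $I_i$ is an interval. On Boolean inputs, boxes are conjunctions of literals. A *halfspace* is a linear threshold test with arbitrary real weights. A *feature* is a box, a halfspace, or the negation of either, with values in $\{-1,+1\}$.

An *$s$-sparse perceptron* is a function $f=\mathrm{sign}(\sum_j\phi_j)$, where the sum has at most $s$ features, may contain repetitions, and is never zero. If all the features are conjunctions of at most $k$ Boolean literals, or negations of these, then $f$ is a *$k$-perceptron*. A union of $s$ boxes and an intersection of $s$ halfspaces are both $(2s-1)$-sparse perceptrons.

A product distribution $\mu=\mu_1\times\dots\times\mu_n$ is a *$w$-component* of a distribution $D$ if $\mu(A)\le wD(A)$ for every event $A$. Thus $\mu$ is a subpopulation making up a $1/w$ fraction of $D$. The rest of $D$ may be arbitrary.

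We write $x_{<i}$ for $(x_1,\dots,x_{i-1})$. For a distribution $Q$ on $\Sigma^n$, we write $Q(b\mid x_{<i})$ for the probability that symbol $i$ is $b$, given that prefix. Relative entropy, in nats, is denoted by $\mathrm{KL}$.

## 3 The Learning Algorithm

We first describe and analyze the general reduction. We then supply the subroutine that it needs for sparse perceptrons.

### 3.1 Query Learning and Lifting

The learner may draw unlabeled examples from an unknown $D$. It may also make a *membership query*, which returns $f(x)$ at any chosen $x$.

Call a product distribution on $\Sigma^n$ *floored* if every symbol has probability at least $1/(nq)$ in every coordinate. A *product learner* PL for a class $\mathcal F$ receives an explicit floored product distribution $\nu$, a number $\eta>0$, and queries to some $f\in\mathcal F$. With probability at least $1-\eta$, it returns a hypothesis whose error under $\nu$ is at most $\eta$. Let $\mathrm{time}(\eta)$ bound both its running time and the time to evaluate its hypothesis.

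---

**Lift**

**Input:** $w\ge 1$; $\epsilon,\delta\in(0,1)$; examples from $D$; queries to $f$; product learner PL

**Parameters:**
$$\rho=\frac{\epsilon^6}{4(n+1)^{43}},\qquad T=\Big\lceil\frac{8w^2n\log_2q}{\rho\delta}\Big\rceil,\qquad K=6000\,T^2(nq)^{12},$$
$$\eta=\frac1{2TK},\qquad R=\Big\lceil8n^2K^2\ln\frac{4nq}{\rho}\Big\rceil.$$

**Algorithm:**

1. $L\leftarrow$ the list containing only the uniform distribution
2. **for** $t=1$ to $T$ **do**
3. &emsp; for each new $\nu\in L$, $h_\nu\leftarrow\mathrm{PL}(\nu,\eta)$
4. &emsp; define $h_t(y)=h_\nu(y)$, where $\nu$ is the first member of $L$ maximizing $\nu(y)$
5. &emsp; let $E=\{y:h_t(y)\ne f(y)\}$, and let $Q$ be the average of the members of $L$
6. &emsp; draw $x$ from $D$
7. &emsp; for all $i$ and $b$, draw $R$ points from $Q$ conditioned on the prefix $x_{<i}b$, and set $\hat u(x_{<i}b)\leftarrow 1/K+{}$(the fraction of them in $E$)
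8. &emsp; for all $i$ and $b$, set
$$\beta_i(b)\leftarrow Q(b\mid x_{<i}),\qquad \alpha_i(b)\leftarrow\Big(1-\frac1n\Big)\frac{\beta_i(b)\,\hat u(x_{<i}b)}{\sum_{b'}\beta_i(b')\,\hat u(x_{<i}b')}+\frac1{nq}$$
9. &emsp; round $\alpha_1\times\dots\times\alpha_n$ and $\beta_1\times\dots\times\beta_n$, and append both to $L$
10. **enddo**

**Output:** $h_t$, for a uniformly random $t\in\{1,\dots,T\}$

Figure 1: The Lift algorithm.

---

Figure 1 gives the reduction. We call the hypotheses $h_\nu$ its *experts*. Each stage walks along one example and records the next-symbol probabilities of a model as the marginals of a new product distribution. For $\beta$ the model is $Q$. For $\alpha$ it is $Q$ reweighted toward the current errors.

Every step is efficient. Membership in $E$ is tested with one query. To sample from $Q$ given a prefix, choose $\nu\in L$ in proportion to its probability of that prefix, and complete the string from $\nu$.

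Rounding serves only to keep the numbers short. We round each marginal probability down to a multiple of $1/(n^2q)$ and give the leftover mass to one symbol. Each $\beta_i$ is a convex combination of earlier marginals, so by induction all the product distributions are floored, before and after rounding. Rounding therefore multiplies the probability of any point by at least $(1-1/n)^n\ge1/4$.

**Theorem 1** *Let $\mathcal F$ be any class with a product learner, let $f\in\mathcal F$, and let $D$ be any distribution on $\Sigma^n$. With probability at least $1-\delta$, the output of Lift has error at most $\epsilon$ under every $w$-component of $D$ simultaneously. The running time is at most $p\cdot\mathrm{time}(1/p)$, where $p=\mathrm{poly}(n,q,w,1/\epsilon,1/\delta)$.*

If $D$ is a mixture of $w$ product distributions, run Lift with $2w/\epsilon$ in place of $w$ and $\epsilon/2$ in place of $\epsilon$. The groups of weight below $\epsilon/(2w)$ have total weight at most $\epsilon/2$, so the error under $D$ is at most $\epsilon$. If a fraction $\zeta$ of $D$ lies outside the mixture, the error is at most $\epsilon+\zeta$.

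### 3.2 Learning under Every Component

Suppose that two independent examples $x$ and $z$ are scored one coordinate at a time, by a rule that may depend on both prefixes. Our first lemma says that $z$ has a fair chance of scoring nearly as well as $x$, even when $x$ must fall in a given rare event. The proof modifies the tangent-sequence construction of decoupling theory (see de la Peña & Giné, 1999) by a tilt in the style of Doob's $h$-transform.

**Lemma 1** *Let $\mu$ be a product distribution on $\Sigma^n$, and let $\mu(E)\ge\epsilon$. For each $i$, let $a_i:\Sigma\to\mathbb R$ be determined by $(x_{<i},z_{<i})$ and take values in an interval of length $B>0$. If $x$ and $z$ are independent draws from $\mu$, then*
$$\Pr\Big[x\in E\ \text{ and }\ \sum_{i=1}^n\big(a_i(z_i)-a_i(x_i)\big)\ge-6B\Big]\ \ge\ \frac{\epsilon^6}{4(n+1)^{43}}.$$

*Proof.* Call the event $G$. Rescale so that $B=1/8$, and let $S_i$ be the sum of the first $i$ terms. We construct a law $P$ for $(x,z)$ that makes $G$ likely and has small relative entropy from $\mu\times\mu$.

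Define
$$H(y)=e^y\ \ (y\le0),\qquad H(y)=1+y\ \ (y\ge0).$$
This function is positive and convex, and $0<H'/H\le1$.

Given the two prefixes, let $m$ be the law of $x_i$ under $\mu$ conditioned on $E$ and $x_{<i}$. Put
$$\bar a=a_i-\mathbf E_m a_i,\qquad v=\mathbf E_m\bar a^2,\qquad \lambda=\frac{H'(S_{i-1})}{H(S_{i-1})},\qquad \kappa^\pm=(1\pm4\lambda\bar a)\,m .$$
Since $|\bar a|\le1/8$, both $\kappa^+$ and $\kappa^-$ are probability distributions lying between $m/2$ and $3m/2$. Under $P$, draw $x_i$ from $m$ and, independently, $z_i$ from $\kappa^+$. The resulting $x$ has law $\mu(\cdot\mid E)$.

The increment $\Delta=S_i-S_{i-1}=\bar a(z_i)-\bar a(x_i)$ satisfies $|\Delta|\le1/8$. Conditionally on the past,
$$\mathbf E\Delta=4\lambda v,\qquad \mathbf E\Delta^2\le\tfrac52v.$$
Convexity gives $H(S_i)\ge H(S_{i-1})(1+\lambda\Delta)$. For $|y|\le1/8$ we have $1/(1+y)\le1-y+\frac87y^2$ and $\ln(1+y)\ge y-y^2$. Hence, still conditionally on the past,
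$$\mathbf E\,\frac{H(S_{i-1})}{H(S_i)}\le1-4\lambda^2v+\tfrac{20}7\lambda^2v\le1,\qquad \mathbf E\,\ln\frac{H(S_i)}{H(S_{i-1})}\ge\tfrac32\lambda^2v .$$

The first inequality gives $\mathbf E_P[1/H(S_n)]\le1$. By Markov's inequality, $S_n\ge-\ln2>-6B$ with probability at least $1/2$. Thus $P(G)\ge1/2$.

Since $H(S_n)\le n+1$, the second inequality gives
$$\mathbf E_P\sum_i\lambda^2v\le\tfrac23\ln(n+1).\tag{1}$$

It remains to bound the relative entropy. Because $\kappa^++\kappa^-=2m$,
$$\mathrm{KL}(\kappa^+\|\mu_i)+\mathrm{KL}(\kappa^-\|\mu_i)=2\,\mathrm{KL}(m\|\mu_i)+\mathrm{KL}(\kappa^+\|m)+\mathrm{KL}(\kappa^-\|m).$$
Each of the last two terms is at most the corresponding $\chi^2$-divergence, which is $16\lambda^2v$. Therefore
$$\mathrm{KL}(\kappa^+\|\mu_i)\le2\,\mathrm{KL}(m\|\mu_i)+32\lambda^2v.$$
The chain rule gives $\mathbf E_P\sum_i\mathrm{KL}(m\|\mu_i)=\ln(1/\mu(E))$. Applying it again to the pair $(x,z)$, and using (1),
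$$\mathrm{KL}(P\|\mu\times\mu)\le3\ln(1/\epsilon)+\tfrac{64}3\ln(n+1).$$
By data processing, the left side is at least $P(G)\ln\big(1/(\mu\times\mu)(G)\big)-\ln2$. The lemma follows from $P(G)\ge1/2$. ∎

We measure the progress of Lift by
$$M(z)=\max_{\nu\in L}\nu(z),\qquad \Phi=\mathbf E_{z\sim D}\log_2M(z).$$
The potential $\Phi$ starts at $-n\log_2q$, never decreases, and never exceeds $0$. Growing a mixture so as to raise its likelihood is a familiar strategy (Li & Barron, 2000). The difficulty is to find the next component, and this is where the queries are used.

Call a stage *bad* if $Q(E)\le1/K$ but $\mu(E)>\epsilon$ for some $w$-component $\mu$. Whether a stage is bad is determined before line 6.

**Lemma 2** *Given any history leading to a bad stage, that stage increases $\Phi$ by at least $\rho/(4w^2)$ in expectation.*

*Proof.* Fix a $w$-component $\mu$ with $\mu(E)>\epsilon$. For the analysis, imagine that $\hat u$ is tabulated at every nonempty prefix before $x$ is drawn. Let $\alpha^x$ and $\beta^x$ be the unrounded product distributions that an example $x$ would produce. Given the table, their $i$th marginals depend only on $x_{<i}$. By the chain rule for probabilities, $\beta^x(x)=Q(x)$.

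We first show that $\alpha^x$ gives high probability to $x$ itself when $x\in E$. For a prefix $y$, let $u(y)=1/K+Q(E\mid y)$. Then
$$u(x_{<i})=\sum_bQ(b\mid x_{<i})\,u(x_{<i}b).$$
Say that the table is *accurate for $x$* if its $nq$ entries $\hat u(x_{<i}b)$ are all within $1/(4nK)$ of the corresponding values of $u$. By Hoeffding's inequality, this fails for any fixed $x$ with probability at most $\rho/2$.

Since $u\ge1/K$, accurate entries are within a factor $e^{1/(2n)}$ of the true values. Consequently
$$\alpha^x_i(x_i)\ge\Big(1-\frac1n\Big)e^{-1/n}\,Q(x_i\mid x_{<i})\,\frac{u(x_{\le i})}{u(x_{<i})}.$$
The product over $i$ telescopes. We have $u(x)\ge1$ for $x\in E$, while $u\le2/K$ at the empty prefix. So for $x\in E$ and an accurate table,
$$\alpha^x(x)\ge\frac K{8e}\,Q(x)\ge\frac K{22}\,Q(x).\tag{2}$$

Next we transfer this gain to a second example. Put
$$a_i(b)=\ln\frac{\alpha_i^x(b)}{\beta_i^z(b)}.$$
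Both distributions are floored, so these scores lie in an interval of length $B=2\ln(nq)$. Using $\beta^z(z)=Q(z)$, we obtain the identity
$$\frac{\alpha^x(z)}{Q(z)}\cdot\frac{\beta^z(x)}{Q(x)}=\frac{\alpha^x(x)}{Q(x)}\cdot\exp\sum_i\big(a_i(z_i)-a_i(x_i)\big).\tag{3}$$

Draw $x$ and $z$ independently from $\mu$. Apply Lemma 1 for each fixed table, and then discard the event that the table is inaccurate for $x$. By (2), with probability at least $\rho/2$ the right side of (3) is at least
$$\frac K{22}(nq)^{-12}\ge(16T)^2.$$
In that case one of the two factors on the left is at least $16T$. Since $M\le|L|\,Q\le2TQ$, either $\alpha^x(z)\ge8M(z)$ or $\beta^z(x)\ge8M(x)$.

One of these two events has probability at least $\rho/4$. Exchanging the names of $x$ and $z$ in the second, we conclude that
$$\Pr\big[\max\{\alpha^x(z),\beta^x(z)\}\ge8M(z)\big]\ge\rho/4.$$
Because $\mu\le wD$, this probability is at least $\rho/(4w^2)$ when $x$ and $z$ are drawn from $D$. On this event, appending the two rounded distributions at least doubles $M(z)$. Elsewhere $M(z)$ does not decrease. ∎

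*Proof of Theorem 1.* The total increase of $\Phi$ is at most $n\log_2q$. By Lemma 2, the expected number of bad stages is at most $4w^2n(\log_2q)/\rho\le\delta T/2$. The output stage is therefore bad with probability at most $\delta/2$.

Except with probability $2T\eta\le\delta/2$, every call to PL succeeds. In that case every stage satisfies
$$Q(E)\le\sum_{y\in E}M(y)\le\sum_{\nu\in L}\nu(h_\nu\ne f)\le2T\eta=1/K.$$
The middle inequality holds because $h_t(y)$ uses the expert whose distribution attains $M(y)$. A stage that satisfies this bound and is not bad has error at most $\epsilon$ under every $w$-component. The time bound follows from the parameters in Figure 1. ∎

### 3.3 PAC-Learning Sparse Perceptrons of Any Order

Lift creates very biased product distributions, so the analyses of Jackson (1997) and Feldman (2012) do not supply the product learner we need. We assemble one from known ideas. Its weak learner is the sweep of Kushilevitz and Mansour (1993), with the basis chosen as in the tensor-train decomposition (Oseledets, 2011). Bakshi et al. (2025) use a similar sweep for quantum states.

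Say that $\phi:\Sigma^n\to\mathbb R$ has *cut complexity* at most $\Lambda$ if, for every split of the input into a prefix $x$ and a suffix $y$, we can write $\phi(x,y)=\langle a(x),b(y)\rangle$ with vectors of length at most $\sqrt\Lambda$. This is the usual factorization norm at each cut, and it is subadditive.

The $0/1$ indicator of a box has cut complexity at most $1$. A halfspace compares a number computed from $x$ with a number computed from $y$. Replace these numbers by their ranks, written with $O(n\log q)$ bits. The comparison is then a sum of one term for equality and one term for each possible first differing bit. Each term is an inner product of vectors that are zero or standard basis vectors. Every feature therefore has cut complexity $O(n\log q)$.

In the rest of this subsection, expectations and norms of functions refer to the given product distribution $\nu$.

**Lemma 3** *Suppose we can query $g:\Sigma^n\to[-1,1]$, and that $|\mathbf E[g\phi]|\ge\gamma$ for some $\pm1$-valued $\phi$ of cut complexity at most $\Lambda$. In time $\mathrm{poly}(n,q,\Lambda,1/\gamma,1/\delta)$ we can find, with probability $1-\delta$, an explicit $h:\Sigma^n\to[-1,1]$ with $\mathbf E[gh]\ge\gamma^2/4$.*

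*Proof.* Let $\theta=\gamma/(2n\Lambda)$. We construct spaces $V_i$ of functions of the first $i$ symbols, each with an orthonormal basis. The space $V_0$ consists of the constants.

Multiply the basis of $V_{i-1}$ by the functions $\mathbf 1[x_i=b]/\sqrt{\nu_i(b)}$. This gives an orthonormal basis of a space $V_i^+$, which we list as a vector $U$. For independent prefixes $x,x'$ of length $i$ and an independent suffix $y$, define
$$C=\mathbf E\big[g(x,y)g(x',y)\,U(x)U(x')^{\mathsf T}\big].$$
Thus $C=\mathbf E_y[c(y)c(y)^{\mathsf T}]$, where $c(y)=\mathbf E_x[g(x,y)U(x)]$. Bessel's inequality gives $\mathrm{tr}\,C\le1$.

Each entry inside the expectation has second moment at most $1$. By Chebyshev's inequality, polynomially many samples give a symmetric estimate of $C$ within $\theta^2/4$ in operator norm, except with probability $\delta/(2n)$. Let $V_i\subseteq V_i^+$ be spanned by the eigenvectors of the estimate with eigenvalue at least $\theta^2/2$.

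On unit vectors of $V_i$, the quadratic form of $C$ is at least $\theta^2/4$. Hence $\dim V_i\le4/\theta^2$. On unit vectors of the orthogonal complement of $V_i$ in $V_i^+$, the form is at most $\theta^2$.

Let $\Pi_i$ project onto $V_i$ in the prefix variables, separately for each suffix. In particular, $\Pi_0$ is the identity. The difference $\Pi_{i-1}-\Pi_i$ projects onto the complement just described. By Cauchy–Schwarz, for scalar functions $a(x)$ and $b(y)$,
$$\big|\mathbf E[\,ab\cdot(\Pi_{i-1}-\Pi_i)g\,]\big|\le\theta\,\|a\|\,\|b\|.$$
Summing over the coordinates of the factorization of $\phi$, and then over $i$, gives
$$|\mathbf E[\phi\,(g-\Pi_ng)]|\le n\theta\Lambda=\gamma/2.$$
Therefore $\|\Pi_ng\|\ge\gamma/2$.

At $i=n$ the matrix $C$ has rank at most one. So $V_n$ is spanned by a single unit function $u$, with $|\mathbf E[gu]|\ge\gamma/2$. This function is evaluated by multiplying $n$ stored matrices, without queries. Clipping $u$ to $[-1/\gamma,1/\gamma]$ changes it pointwise by at most $\gamma u^2/4$. Take $h$ to be $\pm\gamma$ times the clipped function, choosing the sign by sampling. Polynomially many bits of precision suffice for the linear algebra. ∎

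**Lemma 4** *The $s$-sparse perceptrons on $\Sigma^n$ have a product learner running in time $\mathrm{poly}(n,q,s,1/\eta)$. The $s$-sparse $k$-perceptrons also have one that runs in time $\mathrm{poly}(n,s,2^k,1/\eta)$ and outputs a $k$-perceptron with $O(s^216^k\log(2/\eta))$ features.*

*Proof.* Let $W:\Sigma^n\to[0,1]$ be a weighting that we can query, with $\mathbf EW\ge\eta/4$, and put $g=Wf$. Since $f\sum_j\phi_j\ge1$, some feature has $\mathbf E[g\phi_j]\ge\mathbf EW/s$ (Goldmann et al., 1992). We first show how to find $h:\Sigma^n\to[-1,1]$ with
$$\mathbf E[Wfh]\ge\Gamma\,\mathbf EW.\tag{4}$$
For the first claim, Lemma 3 does this with $\Gamma=\eta^2/(64s^2)$.

For the second claim, let $p_i=\mathbf Ex_i$. Some $0/1$ conjunction of at most $k$ literals, possibly empty, has correlation at least $\mathbf EW/(3s)$ with $g$ in absolute value. Expanding it in the centered variables gives a set $S$ with $|S|\le k$ and
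$$\Big|\mathbf E\Big[g\prod_{i\in S}(x_i-p_i)\Big]\Big|\ge\frac{\mathbf EW}{3s2^k}.$$
The normalized version $\chi_S$ of this product therefore has $|\mathbf E[g\chi_S]|\ge\theta$, where now $\theta=\eta/(12s2^k)$.

Run the sweep of Lemma 3 in the basis $\{\chi_S\}$, keeping the basis functions whose estimated diagonal entry is at least $\theta^2/2$. This is the original Kushilevitz–Mansour procedure. At most $4/\theta^2$ sets survive each step. Every prefix of $S$ survives, since its diagonal entry is at least $\mathbf E[g\chi_S]^2$.

Expanding the centered product shows that the conjunction of some subset of $S$, written as a $\pm1$ feature or its negation, has correlation at least $\mathbf EW/(3s4^k)$ with $g$. We estimate these correlations for all subsets of the surviving sets of size at most $k$. This yields (4) with $\Gamma=1/(6s4^k)$.

In both cases we now use smooth boosting (Servedio, 2003). Start from the function $Y=0$. In each round set $W=\min(1,e^{-Y})$ and estimate $\mathbf EW$ to within $\eta/8$. Stop if the estimate is below $3\eta/8$. Otherwise find $h$ satisfying (4), and add $\Delta=\frac\Gamma9(fh-\frac\Gamma2)$ to $Y$.

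With $H$ as in Lemma 1, and since $|\Delta|\le\Gamma/6$, Taylor's theorem gives
$$H(-Y-\Delta)\le H(-Y)-W\Delta+W\Delta^2.$$
Each round therefore lowers $\mathbf EH(-Y)$ by at least $\Gamma^2\,\mathbf EW/36$. This quantity starts at $1$ and stays positive, so there are at most $144/(\eta\Gamma^2)$ updates.

At termination $\Pr[Y\le0]\le\mathbf EW\le\eta/2$. Wherever $Y>0$, the average $\bar h$ of the weak hypotheses satisfies $f\bar h>\Gamma/2$.

Following Schapire et al. (1998), sample $r$ of the weak hypotheses with replacement, where $r$ is the least odd integer exceeding $8\Gamma^{-2}\ln(4/\eta^2)$. Output the sign of their sum. By Hoeffding's inequality, each point with $Y>0$ is misclassified with probability at most $\eta^2/4$. By Markov's inequality, these points contribute error at most $\eta/2$, except with probability $\eta/2$. We allot the remaining failure probability $\eta/2$ to the estimates and the weak learner. ∎

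**Theorem 2** *With membership queries, $s$-sparse perceptrons on $\mathbb R^n$ are PAC-learnable under every unknown mixture of $w$ product distributions in time $\mathrm{poly}(n,s,w,1/\epsilon,1/\delta)$. More generally, for any $D$, this time suffices to achieve error $\epsilon$ under every $w$-component of $D$.*

*For $k$-perceptrons on $\{0,1\}^n$, an extra factor $2^{O(k)}$ in time makes every expert a $k$-perceptron with $O\big(s^216^k\log\frac{nw}{\epsilon\delta}\big)$ features.*

*Proof.* On a finite alphabet, combine Theorem 1 with Lemma 4. For real inputs, we round to a sampled grid, as do Harms and Yoshida (2022).

Let $\xi=\epsilon/(8snw)$. Draw $q=O(\xi^{-1}\log(n/(\xi\delta)))$ examples, and use their $i$th coordinates as the grid for coordinate $i$. With probability at least $1-\delta/2$, every open gap in every grid, including the unbounded gaps, has marginal mass at most $\xi$ under $D$. This is the standard net bound for intervals (Blumer et al., 1989). Round each coordinate down to the grid, or up if it lies below the whole grid.

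Let $\mu$ be a $w$-component, and round a draw from $\mu$ one coordinate at a time. With the other coordinates fixed, a feature tests whether $x_i$ lies in an interval. Rounding $x_i$ can change the answer only if $x_i$ lies in a gap whose closure contains an endpoint of that interval. There are at most four such gaps, each of $\mu_i$-mass at most $w\xi$. By independence, rounding changes $f$ with probability at most $4snw\xi=\epsilon/2$.

The rounded $\mu$ is a $w$-component of the rounded $D$. Apply the finite case on the grid with $\epsilon/2$ and $\delta/2$, and round each input before predicting. The statement for mixtures follows as it did after Theorem 1. ∎

### 3.4 Practical Considerations

The exponents in Figure 1 are very large, and we have not tried to optimize them. The result establishes polynomial-time learnability but does not yet give a practical method. The value of $w$ need not be known: for a mixture, we can double a guess until the validation error is small.

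Queries are available when the target is a trained model that we wish to explain (Craven & Shavlik, 1996). On Boolean inputs, each $\log\nu(x)$ is an affine function of $x$. In the second part of Theorem 2, a prediction is thus made by comparing linear scores and then consulting one sparse perceptron. The hypothesis as a whole is not a sparse perceptron.

## 4 Evaluation

Our evaluation is theoretical. Table 1 compares the guarantees with the closest earlier ones that we know.

Table 1: Running times, with other polynomial factors omitted.

| method | target | distribution | queries | time |
|---|---|---|---|---|
| Jackson & Craven (1996) | sparse $k$-perceptrons | any | no | $n^{O(k)}$ |
| Jackson (1997) | DNF | one product, bounded bias | yes | polynomial |
| Atıcı & Servedio (2008) | majorities of boxes of sublogarithmic order | uniform on a grid | yes | polynomial |
| Heidari & Khardon (2025) | DNF | difference-bounded tree network | yes | polynomial |
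| Feldman et al. (2008) | the mixture itself | $w$ products | no | $(n/\epsilon)^{\mathrm{poly}(w)}$ |
| Blanc et al. (2025) | any class with a base learner | depth-$d$ tree, product leaves | no | $n^{O(d)}$ |
| Theorem 1 | any class with a product learner | $w$ products | yes | $\mathrm{poly}(n,w)$ |
| Theorem 2 | sparse perceptrons of any order | $w$ products | yes | $\mathrm{poly}(n,w)$ |

A depth-$d$ tree with product leaves is a mixture of at most $2^d$ products. For such distributions, queries reduce the overhead from $n^{O(d)}$ to $\mathrm{poly}(n,2^d)$.

Two limits apply. First, every distribution on $\{0,1\}^n$ is a mixture of $2^n$ point masses. Time polynomial in $\log w$ would therefore give distribution-free query learning of DNF. Under cryptographic assumptions, that is as hard as learning DNF without queries (Angluin & Kharitonov, 1995).

Second, the analogue of Theorem 1 is false for statistical queries (Kearns, 1998). In that model the learner sees only approximate expectations of $[-1,1]$-valued functions of a labeled example. The proof uses the orthogonality method of Blum et al. (1994).

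**Lemma 5** *Let $k=\lceil\log_2n\rceil$. Monotone functions of $k$ of the $n$ Boolean inputs are learnable from statistical queries in polynomial time under every product distribution. Under mixtures of $n$ product distributions, error $1/4$ requires $n^{\Omega(\log n)}$ statistical queries of inverse-polynomial tolerance.*

*Proof.* Under a product distribution, a monotone $f$ satisfies $\mathbf E[\mathrm{Var}_{x_i}f]=2\,\mathrm{Cov}(f,x_i)$, and this vanishes for irrelevant variables. By estimating covariances, we can find a set of at most $k$ variables containing all those with covariance at least $\epsilon/(4k)$. By the Efron–Stein inequality, $f$ is within $\epsilon/2$ of a function of these variables. We then estimate the best truth table on them.

For the lower bound, take $n$ large and $d=\lfloor k/100\rfloor$. The Gilbert–Varshamov bound gives a linear code in $\{0,1\}^k$ of dimension at most $k/10$ and dual distance greater than $d$. Choose two independent random cosets $C_+$ and $C_-$. The expected number of pairs $a\in C_+$, $b\in C_-$ with $a\le b$ coordinatewise is at most $2^{k/5}(3/4)^k<1$. So for some choice of cosets, a monotone function is $+1$ on $C_+$ and $-1$ on $C_-$.

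For a set $S$ of $k$ coordinates, draw a uniform label $y$, draw $x_S$ uniformly from $C_y$, and fill the other coordinates uniformly. The input distribution is a mixture of at most $n$ products. Write the density of $(x,y)$ relative to the uniform distribution as $1+e_S$. Then $\|e_S\|^2\le2^k$. For each $y$, the Fourier expansion of $e_S(\cdot,y)$ uses only subsets of $S$ with more than $d$ elements.

A greedy choice gives at least $2^{-k}(n/k)^{d+1}=n^{\Omega(\log n)}$ sets with pairwise intersections of size at most $d$. Their functions $e_S$ are orthogonal.

Answer every query as if $(x,y)$ were uniform. By Bessel's inequality, each answer is off by more than the tolerance $\tau$ for at most $2^k/\tau^2$ of these sets. Applied to $yh(x)$, the same inequality shows that the final hypothesis has error at most $1/4$ for at most $4\cdot2^k$ of them. For a uniformly chosen set from the family, success with constant probability therefore requires $n^{\Omega(\log n)}$ queries. ∎

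## 5 Future Work

Three questions remain open. The first is whether a single sparse perceptron can replace the list of experts. The second is whether the reduction can tolerate adversarial label noise; our analysis needs errors that are very rare under $Q$. The third is whether it extends to unknown hidden Markov models with polynomially many states, which are better suited to sequence data.
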